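\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathbf e}

\title{Expressive Power of Deep Networks on Manifolds:\\ The Ambient Cost of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for differential equations on a manifold $\M^d\subset\R^D$ must approximate a function together with its derivatives. Zhou and Shi proved that constant-depth networks with a power of the ReLU as activation approximate $\W^k_p$ functions in the $\W^s_p$ norm to accuracy $\varepsilon$ with $C(D)\,\varepsilon^{-d/(k-s)}$ nonzero parameters. We determine the joint dependence on $\varepsilon$ and $D$. Suppose that the embedding has $m\ge k$ bounded derivatives and that $2m>d$ or $sp>d$, and put $\gamma=\frac12-\frac1p-\frac{m-s}{d}$. If $\gamma<0$, the optimal size is of exact order $\varepsilon^{-d/(k-s)}/\log(1/\varepsilon)$, with constants independent of $D$. If $\gamma>0$, an additional $(D^\gamma/\varepsilon)^{p/(p-1)}$ parameters suffice, up to powers of $\log D$, with all weights bounded by one. We prove that this additional term is necessary whenever $s\ge2$ or $p=\infty$, even with unbounded weights. Approximating derivatives can therefore cost a power of the ambient dimension although the geometry stays bounded. Our lower bounds also settle the $L_p$ problem left open by Zhou and Shi at constant depth.
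\end{abstract}

\section{Introduction}

Physics-informed neural networks~\cite{raissi} and related solvers minimize a loss that contains derivatives of the network. Their analysis rests on simultaneous approximation, in which one network is close to the target in a Sobolev norm. When the equation is posed on a manifold and the network receives ambient coordinates as input, two dimensions enter the problem: the intrinsic dimension $d$ and the ambient dimension $D$.

On a cube the quantitative theory is well developed. Yarotsky~\cite{yarotsky} obtained nearly optimal sizes for ReLU networks, and showed that reusing subnetworks saves a logarithmic factor for univariate Lipschitz functions. The logarithm is now known exactly for uniform approximation of H\"older classes~\cite{syz,nagler}. Errors in Sobolev norms are treated in~\cite{gkp,bnps}, and faster rates become possible when the depth grows~\cite{siegel,yanghe}.

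On manifolds, function values can be approximated at rates whose exponent involves only $d$~\cite{shaham,sh,chen,naglerlanger}. Zhou and Shi~\cite{zs} extended this to derivatives of high order. They approximate $f\in\W^k_p(\M^d)$ in $\W^s_p(\M^d)$ by a $\mathrm{ReLU}^{k-1}$ network of constant depth, with weights bounded by one and $S\le C\varepsilon^{-d/(k-s)}$ nonzero parameters. For $p=\infty$ they also show $S\log S\gtrsim\varepsilon^{-d/(k-s)}$, and they leave finite $p$ open. Convolutional networks are considered in~\cite{zs2}.

The ambient dimension has not disappeared from these results. The proof in~\cite{zs} approximates the charts by tensor-product splines in $D$ variables, so its constant is at least exponential in $D$. For function values, the size in~\cite{chen} contains the terms $D\log(1/\varepsilon)+D\log D$, and constructions by random projection~\cite{labate,jiao} begin with a dense matrix with $D$ columns. The lower bounds in~\cite{tan,zs} do not involve $D$. To our knowledge, it was not known whether simultaneous approximation has to pay for $D$ at all.

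In this work we show that it does, and we find the price. Let the embedding have $m$ bounded derivatives and set
\begin{equation}\label{gamma}
\gamma=\frac12-\frac1p-\frac{m-s}{d}.
\end{equation}
Under the hypotheses of Corollary~\ref{cor:law}, the optimal size at constant depth is
\begin{equation}\label{law}
S\asymp\frac{\varepsilon^{-d/(k-s)}}{\log(1/\varepsilon)}\quad(\gamma<0),\qquad
S\approx\frac{\varepsilon^{-d/(k-s)}}{\log(1/\varepsilon)}+\Bigl(\frac{D^\gamma}{\varepsilon}\Bigr)^{\frac p{p-1}}\quad(\gamma>0),
\end{equation}
where $\approx$ hides powers of $\log D$ in the last term only. This lowers the size in~\cite{zs} by a logarithm for every fixed manifold, and replaces the exponential dependence on $D$ by the optimal power. The main new phenomenon is the necessity of the last term. Each ambient coordinate may carry narrow spikes that are harmless for the geometry of the whole embedding but spoil the derivatives of that coordinate. We prove that no network of constant depth handles these spikes substantially better than plain averaging over many coordinates.

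Several tools are borrowed. Coordinates are sampled by a weighted form of Maurey's empirical method~\cite{pisier}. The charts are projections onto tangent planes, as in~\cite{shaham,chen}. The logarithm is gained by the caching idea of~\cite{yarotsky}. Sign patterns are counted layer by layer as in~\cite{bmm}, and the dimension count in Lemma~\ref{lem:generic} is of the kind used in~\cite{sontag}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in Section~\ref{sec:proofs}. Notation, quoted results and auxiliary lemmas are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M=\M^d$ is a smooth, compact, connected Riemannian manifold without boundary. We fix $1\le p\le\infty$ and integers $1\le s<k\le m$ and $r\ge2$.

\subsection{Sobolev Functions and Embeddings}

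The space $\W^j_p(\M)$ has the norm $\sum_{i\le j}\|\nabla^if\|_{L_p}$, which is equivalent to the norm defined by a finite atlas. A function outside the space has infinite norm.

To vary $D$ while keeping the geometry bounded, let $\X_m(\Lambda,D)$ be the set of smooth maps $X=(x_1,\dots,x_D):\M\to\R^D$ such that, for all $t,t'\in\M$,
\begin{equation}\label{class}
\max_{0\le j\le m}\Bigl(\sum_{i=1}^D|\nabla^jx_i(t)|^2\Bigr)^{1/2}\le\Lambda,
\qquad |X(t)-X(t')|\ge\Lambda^{-1}\operatorname{dist}(t,t').
\end{equation}
These conditions are invariant under rotations of $\R^D$, so they assume nothing about individual coordinates. For every $m$, every smooth embedding satisfies them with some $\Lambda$. The Sobolev norms of order at most $m$ for the metric induced on $X(\M)$ are equivalent to those of $\M$, uniformly over the class. Our results can thus be read equally as statements about the submanifolds $X(\M)\subset\R^D$.

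We fix one smooth embedding $X^0:\M\to\R^{D_0}$ and a number $\Lambda_0$ with $X^0\in\X_m(\Lambda_0/2,D_0)$.

\subsection{Mathematical Definition of Neural Networks}

Let $\sigma(t)=\max\{t,0\}^r$, and let $\sigma_{\mathbf v}(y)=\sigma(y-\mathbf v)$ componentwise. As in~\cite{zs}, a network of depth $L$ is a map
\[
g(x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x,\qquad x\in\R^D.
\]
We write $\F_D(L,S,B)$ for the scalar networks of depth at most $L$ with at most $S$ nonzero parameters, all bounded by $B$ in absolute value. The entries of $W_0$ are counted. After neurons without outgoing weights are deleted, the width is at most $S$. The setting of~\cite{zs} is $r=k-1$. We study the worst-case error
\[
\mathcal E_L(S,D)=\sup_{X\in\X_m(\Lambda,D)}\ \sup_{\|f\|_{\W^k_p}\le1}\ \inf_{g\in\F_D(L,S,\infty)}\|f-g\circ X\|_{\W^s_p(\M)}.
\]
Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\M,X^0,\Lambda,m,k,s,p,r$ and, in lower bounds, on $L$. They never depend on $D,S,X$ or $f$. We always take $S,D\ge2$.

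\section{Main Results}\label{sec:main}

\noindent\textbf{Upper bound.} We call the parameters \emph{subcritical} if $\gamma<0$, or if $\gamma=0$ and $p<\infty$. This is the condition for the Sobolev embedding $\W^m_2\subset\W^s_p$.

\begin{theorem}\label{thm:upper}
Assume that $2m>d$ or $sp>d$. There are constants $L_0$ and $C$ such that for every $S$, $D$, $X\in\X_m(\Lambda,D)$ and $\|f\|_{\W^k_p}\le1$, some $g\in\F_D(L_0,S,(SD)^C)$ satisfies the following.
\begin{enumerate}[(i)]
\item In the subcritical case, simultaneously for $j=0,\dots,s$,
\[
\|f-g\circ X\|_{\W^j_p}\le C(S\log S)^{-(k-j)/d}.
\]
\item Otherwise,
\[
\|f-g\circ X\|_{\W^s_p}\le C(S\log S)^{-(k-s)/d}+C\min\Bigl\{1,\frac{D^\gamma(\log D)^3}{S^{1-1/p}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:weights}
If $\ell\ge0$ is an integer with $S^{r^\ell}\ge D$, the function $g$ of Theorem~\ref{thm:upper} is realized in $\F_D(C+\ell,C(S+\ell),1)$. If $\gamma>0$, the bound (ii) holds for all $S$ and $D$ with $g\in\F_D(L_0,S,1)$, after enlarging $L_0$ and $C$.
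\end{corollary}

\begin{remark}
For a fixed smooth submanifold we may take $s=k-1$ and $m>k+d/2$. Part (i) and Corollary~\ref{cor:weights} then give accuracy $\varepsilon$ in $\W^j_p$ with constant depth, weights bounded by one and $O(\varepsilon^{-d/(k-j)}/\log(1/\varepsilon))$ parameters. This improves~\cite[Theorem 2]{zs} in every case that it covers. The power $r$ need not be related to $k$.
\end{remark}

\begin{remark}
In the subcritical case, weights bounded by one do require a condition like $S^{r^\ell}\ge D$. Repeating and rescaling the coordinates of $X^0$ gives an embedding in the class whose coordinates are all $O(D^{-1/2})$. By Lemma~\ref{lem:calculus}(c), a member of $\F_D(L,S,1)$ varies by $O(S^{4r^L}D^{-1/2})$ on its image.
\end{remark}

\noindent\textbf{Lower bound.} The first term in Theorem~\ref{thm:upper} is optimal for every $p$.

\begin{theorem}\label{thm:intrinsic}
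For every $L$, $S$ and smooth $X:\M\to\R^D$ there is $f$ with $\|f\|_{\W^k_\infty}\le1$ and
\[
\inf_{g\in\F_D(L,S,\infty)}\|f-g\circ X\|_{\W^s_1}\gtrsim\bigl(S\log(SD)\bigr)^{-(k-s)/d}.
\]
Moreover, $\mathcal E_L(S,D)\gtrsim(S\log S)^{-(k-s)/d}$ whenever $\Lambda\ge\Lambda_0$ and $D\ge D_0$.
\end{theorem}

At constant depth this answers the question in~\cite[Remark 4]{zs}. For function values, lower bounds of this type appear in~\cite{mr,achour,siegel} on cubes and in~\cite{tan} on manifolds. The next theorem is our main lower bound.

\begin{theorem}\label{thm:ambient}
Let $\gamma\ge0$, and let $s\ge2$ or $p=\infty$. For every $L$, $\Lambda\ge\Lambda_0$, $D\ge D_0$ and $S$,
\[
\mathcal E_L(S,D)\gtrsim\min\Bigl\{1,\frac{D^\gamma}{S^{1-1/p}(\log D)^2}\Bigr\}.
\]
\end{theorem}

Together, the three theorems give the following law. Solving for $S$ gives~\eqref{law} for small $\varepsilon$.

\begin{corollary}\label{cor:law}
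Let $\max\{2m,sp\}>d$, $\Lambda\ge\Lambda_0$, $D\ge D_0$ and $L\ge L_0$. In the subcritical case,
\[
\mathcal E_L(S,D)\asymp(S\log S)^{-(k-s)/d}.
\]
Otherwise, if $s\ge2$ or $p=\infty$,
\[
\mathcal E_L(S,D)\approx(S\log S)^{-(k-s)/d}+\min\{1,D^\gamma S^{-1+1/p}\},
\]
up to constants and a factor between $(\log D)^{-2}$ and $(\log D)^3$ multiplying $D^\gamma$.
\end{corollary}

\begin{remark}
Take $d=4$, $s=2$ and $k=m=3$, as for the residual of a second-order equation. For $p\le4$ the optimal size is of order $\varepsilon^{-4}/\log(1/\varepsilon)$ in every ambient dimension. Uniform control of the second derivatives needs about $D^{1/4}/\varepsilon$ further parameters.
\end{remark}

\section{Discussion}\label{sec:disc}

An intrinsic exponent in $\varepsilon$ does not by itself remove the ambient dimension. The bounds~\eqref{class} control a typical normalized coordinate in $\W^m_2$, while the loss measures it in $\W^s_p$. The exponent $\gamma$ is the deficit in the Sobolev embedding between these spaces. The choice of the norm in the loss can therefore decide whether the network must grow with $D$.

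Some cases remain open. We do not determine the power of $\log D$, so at the endpoint $\gamma=0$, $p=\infty$ we only know that the dependence on $D$ is at most polylogarithmic. Theorem~\ref{thm:ambient} omits $s=1$ with $p<\infty$. Theorem~\ref{thm:upper} omits the range $2m\le d$, $sp\le d$, although both lower bounds apply there. All orders of smoothness are integers, and the constants in the lower bounds depend on the depth. Finally, the network is chosen with knowledge of $X$ and $f$, and we make no claim about training.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Upper Bounds}

\textbf{Proof sketch of Theorem~\ref{thm:upper}.} The charts are linear in the ambient coordinates, and we replace them by sparse linear maps. The sampling error is too large to be treated as an approximation error. We therefore absorb its low frequencies into the chart, and approximate the target in the perturbed chart. Only the high frequencies contribute to the final error, and they produce the term with $D^\gamma$. The facts (F1)--(F7) used below are stated in Appendix~\ref{app:aux}.

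\subsubsection{Approximation in Euclidean Space}

\begin{lemma}\label{lem:euclid}
For every large $n$ there is an integer $N\asymp(n\log n)^{1/d}$ with the following property. If $\|H\|_{W^k_p(\R^d)}\le1$ and $\operatorname{supp}H\subset\B_{5/4}$, there is $G\in\F_d(C,Cn,n^C)$ with
\[
\|H-G\|_{W^j_p(\R^d)}\lesssim N^{j-k},\qquad 0\le j\le k.
\]
The function $G$ is $C^k$, is supported in $\B_{3/2}$, and is a polynomial of bounded degree on each cube of $\mathcal Q_N$.
\end{lemma}

\begin{proof}
Put $R=\lfloor n^{1/d}\rfloor$, $T=\lfloor(c\log R)^{1/d}\rfloor$ and $N=RT$. Let $\kappa=\max\{k+2,r+1\}$, and let $\beta$ be the tensor-product cardinal B-spline of order $\kappa$. It is $C^k$, its support is $\Omega=[0,\kappa]^d$, and its integer translates sum to one.

By (F4), the unit ball of $W^k_p(\Omega)$ contains a $T^{-k}$-net for the $L_p$ norm with $J\le\exp(CT^d)$ elements. For small $c$ we have $JT^d\le R^d$. By (F1), the net also has accuracy $CT^{j-k}$ in $W^j_p$. Replace its elements by the splines $\varphi_1,\dots,\varphi_J$ of (F3). Then each $h$ in the unit ball has an index $i$ with
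\[
\|h-\varphi_i\|_{W^j_p(\Omega)}\lesssim T^{j-k}\qquad(0\le j\le k).
\]
Each $\varphi_i$ is a combination of $O(T^d)$ B-splines supported in $[-\kappa,2\kappa]^d$.

Consider the $O(R^d)$ indices $\nu\in\mathbb Z^d$ for which $(\nu+\Omega)/R$ meets $\B_{5/4}$. By (F2),
\[
H((z+\nu)/R)=P_\nu(z)+a_\nu h_\nu(z),\qquad z\in\Omega,
\]
where $P_\nu$ is a polynomial of degree less than $k$, $\|h_\nu\|_{W^k_p}\le1$ and $\|(a_\nu)\|_{\ell_p}\lesssim R^{d/p-k}$. Let $i(\nu)$ be the index of $h_\nu$ and define
\[
G(y)=\sum_\nu\bigl[\beta\,(P_\nu+a_\nu\varphi_{i(\nu)})\bigr](Ry-\nu).
\]
The supports have bounded overlap, so
\[
\|H-G\|_{W^j_p}\lesssim R^{j-d/p}\|(a_\nu)\|_{\ell_p}T^{j-k}\lesssim N^{j-k}.
\]
The smoothness, support and piecewise polynomial structure of $G$ follow from the formula.

It remains to count parameters, using Lemma~\ref{lem:calculus}(a). The terms with $P_\nu$ cost $O(R^d)$. Split the other terms according to the residue of $\nu$ modulo $\kappa+1$. Let $\chi$ be a fixed sum of dilated B-splines that equals one on $\Omega$ and vanishes outside $(-1,\kappa+1)^d$. With $\nu$ running over one residue class, put
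\[
w(z)=z+\sum_\nu\chi(z-\nu)\bigl(3\kappa\,i(\nu)\ee_1-\nu\bigr),\qquad
\Psi(w)=\sum_{i=1}^J\varphi_i(w-3\kappa i\,\ee_1).
\]
For $z\in\nu+\Omega$ we have $\Psi(w(z))=\varphi_{i(\nu)}(z-\nu)$. The class therefore contributes $\Psi(w(z))\sum_\nu a_\nu\beta(z-\nu)$, where $z=Ry$. This has bounded depth and $O(R^d+JT^d)=O(n)$ parameters, each bounded by a power of $n$.
\end{proof}

\subsubsection{Stability under a Perturbed Chart}

Fix $\theta\in C_c^\infty(\B_1)$ with integral one and vanishing moments of orders $1,\dots,m$. Put $\theta_\lambda=\lambda^d\theta(\lambda\,\cdot)$. For a smooth, compactly supported, possibly vector-valued function $e$ on $\R^d$, define
\[
[e]_\lambda=\sup_{Q\in\mathcal Q_\lambda}\lambda^{d/2}\|e\|_{W^m_2(Q)}.
\]
Convolution with $\theta_\lambda$ reproduces polynomials of degree less than $m$. The Cauchy--Schwarz inequality and (F2) thus give, for $|\alpha|\le m$ and $Q\in\mathcal Q_\lambda$,
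\begin{align}
\|\partial^\alpha\theta_\lambda*e\|_{L_\infty}&\lesssim[e]_\lambda,\label{k1}\\
\|\partial^\alpha(e-\theta_\lambda*e)\|_{L_2(Q)}&\lesssim\lambda^{|\alpha|-m}\|e\|_{W^m_2(3Q)},\label{k2}\\
\|\partial^\alpha(\theta_{2\lambda}-\theta_\lambda)*e\|_{L_\infty(Q)}&\lesssim\lambda^{|\alpha|-m+d/2}\|e\|_{W^m_2(3Q)}.\label{k3}
\end{align}
Write $u=e-\theta_N*e$. For $Q\in\mathcal Q_N$ with lower corner $y_Q$, let $u_Q(\tau)=Nu(y_Q+\tau/N)$ on $[0,1]^d$, and set
\[
\mu(e)=\sup_{Q\in\mathcal Q_N}\bigl(\|u_Q\|_{L_\infty}+\|u_Q\|_{W^s_p}\bigr).
\]
By~\eqref{k1}, $\|e\|_{L_\infty}\lesssim[e]_N+\mu(e)$.

\begin{lemma}\label{lem:stable}
There is $\eta>0$ with the following property. Let $n,N$ be as in Lemma~\ref{lem:euclid}, and let $e\in C_c^\infty(\R^d;\R^d)$ satisfy $[e]_N\le\eta$ and $\mu(e)\le1$. If $\|F\|_{W^k_p}\le1$ and $\operatorname{supp}F\subset\B_1$, there is $G\in\F_d(C,Cn,n^C)$, supported in $\B_{3/2}$, with
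\[
\|F-G\circ(\mathrm{id}+e)\|_{W^j_p(\R^d)}\lesssim N^{j-k}+N^{j-1}\mu(e),\qquad0\le j\le s.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\mathrm{id}+\theta_N*e$. By~\eqref{k1}, $\|\Phi-\mathrm{id}\|_{C^m}\lesssim\eta$. For small $\eta$, the map $\Phi$ is a diffeomorphism that moves points by at most $1/4$, and the derivatives of $\Phi$ and $\Phi^{-1}$ of orders $1,\dots,m$ are bounded. Lemma~\ref{lem:euclid}, applied to a constant multiple of $F\circ\Phi^{-1}$, gives $G$ with
\[
\|F-G\circ\Phi\|_{W^j_p}\lesssim N^{j-k},\qquad\|G\|_{W^k_p}\lesssim1.
\]

We must estimate $G\circ(\Phi+u)-G\circ\Phi$. For $Q\in\mathcal Q_N$ put
\[
\Phi_Q(\tau)=N\bigl(\Phi(y_Q+\tau/N)-\Phi(y_Q)\bigr),\qquad\Gamma_Q(w)=\nabla G(\Phi(y_Q)+w/N).
\]
In the variable $\tau$, the difference is
\begin{equation}\label{diff}
N^{-1}\int_0^1\Gamma_Q(\Phi_Q+t\,u_Q)\cdot u_Q\,dt.
\end{equation}
The maps $\Phi_Q$ are bounded in $C^m$, and the argument of $\Gamma_Q$ stays in a fixed ball $\B_{C_0}$. Let $b_Q$ be the $C^k$ norm of $G$ on the ball of radius $C_0/N$ about $\Phi(y_Q)$. Since $s+1\le k$, the derivatives of $\Gamma_Q$ up to order $s$ are $O(b_Q)$ on $\B_{C_0}$.

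A derivative of order at most $s$ of the integrand is a sum of terms with three factors. The first is a derivative of $\Gamma_Q$. The second is a bounded product of derivatives of $\Phi_Q$. The third is a product of $l\ge1$ derivatives of components of $u_Q$, of total order at most $s$. By (F1) and H\"older's inequality, the third has $L_p$ norm $O(\mu(e)^l)=O(\mu(e))$. In the original variable, the $W^j_p(Q)$ norm of~\eqref{diff} is therefore $O(N^{j-1-d/p}b_Q\,\mu(e))$.

Each ball defining $b_Q$ meets boundedly many cubes of $\mathcal Q_N$. Since $\Phi$ is bi-Lipschitz, each cube also meets boundedly many balls. Equivalence of norms on polynomials of bounded degree gives $\|(N^{-d/p}b_Q)_Q\|_{\ell_p}\lesssim\|G\|_{W^k_p}\lesssim1$. Summing over $Q$ finishes the proof.
\end{proof}

\subsubsection{Approximation on Manifolds}

\begin{lemma}\label{lem:sample}
Let $w_1,\dots,w_D>0$ sum to one, and let $T_1,\dots,T_K$ be linear maps from $\R^D$ to Hilbert spaces. For $|a|\le1$ and $n\ge1$ there is $\tilde a\in\R^D$ with at most $8n$ nonzero entries such that $|\tilde a_i-a_i|\le w_i^{-1/2}$ and, for all $\nu$,
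\[
\|T_\nu(\tilde a-a)\|\lesssim\sqrt{\frac{\log(2K)}n}\Bigl(\sum_i\|T_\nu\ee_i\|^2\Bigr)^{1/2}+\frac{\log(2K)}n\max_i\frac{\|T_\nu\ee_i\|}{\sqrt{w_i}}.
\]
\end{lemma}

\begin{proof}
Put $\pi_i=\min\{1,n(a_i^2+w_i)\}$. Independently, let $\tilde a_i=a_i/\pi_i$ with probability $\pi_i$, and $\tilde a_i=0$ otherwise. Then $\tilde a_i-a_i$ is centered, and it vanishes if $\pi_i=1$. If $\pi_i<1$, its variance is at most $a_i^2/\pi_i\le1/n$, and its modulus is at most $|a_i|/\pi_i\le1/(2n\sqrt{w_i})$. By (F5), with a suitable absolute constant, each of the $K$ bounds fails with probability at most $1/(4K)$. Since $\sum\pi_i\le2n$, more than $8n$ entries are nonzero with probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We build a network with $O(n)$ parameters and take $n=\lfloor cS\rfloor$. We may assume that $n$ is large, since $g=0$ suffices for bounded $S$.

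\emph{Step 1: linear charts.} Take a $\delta$-net of $\M$, and let $V\subset\R^D$ be the span of the ranges of $dX$ at its points. Let $A\in\R^{q\times D}$ have an orthonormal basis of $V$ as its rows. By~\eqref{class}, the component of $X$ orthogonal to $V$ has derivative at most $\Lambda\delta$ everywhere. With $\delta=1/(2\Lambda^2)$ we get $q\le C$, and $Y=AX$ satisfies
\begin{equation}\label{bilip}
|Y(t)-Y(t')|\ge(2\Lambda)^{-1}\operatorname{dist}(t,t').
\end{equation}
The map $Y$ obeys the same derivative bounds as $X$.

For $t_a\in\M$, let the rows of $P_a\in\R^{d\times q}$ be an orthonormal basis of the range of $dY(t_a)$, and put
\[
\psi_a(t)=\delta_1^{-1}P_a\bigl(Y(t)-Y(t_a)\bigr).
\]
By the inverse function theorem and the $C^2$ bound, we can choose first $\delta_0$ and then $\delta_1<\delta_0/(14\Lambda)$, depending only on $\M$ and $\Lambda$, so that the following holds on the geodesic ball $U_a=B(t_a,\delta_0)$. The map $\psi_a$ is a diffeomorphism onto a set containing $\B_4$, both $\psi_a$ and $\psi_a^{-1}$ are bounded in $C^m$, and
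\begin{equation}\label{graph}
|Y(t)-Y(t_a)|\le2\delta_1|\psi_a(t)|.
\end{equation}
Fix a finite cover of $\M$ by balls $B(t_a,\delta_1/\Lambda)\subset\psi_a^{-1}(\B_1)$, shrinking $\delta_1$ if needed so that they lie in $U_a$. Let $(\rho_a)$ be a subordinate smooth partition of unity. The functions $F_a=(\rho_af)\circ\psi_a^{-1}$ are supported in $\B_1$ and bounded in $W^k_p$.

\emph{Step 2: sampling.} Fix $\zeta\in C_c^\infty(\B_4)$ equal to one on $\B_3$. Put $v_a=\zeta\cdot(X\circ\psi_a^{-1})$, with components $v_{a,i}$. Then $\sum_i|\partial^\alpha v_{a,i}|^2\lesssim1$ pointwise for $|\alpha|\le m$. Choose $w_i$ with sum one and proportional to $D^{-1}+\sum_a\|v_{a,i}\|_{W^m_2}^2$. Then $w_i\gtrsim1/D$ and $\|v_{a,i}\|^2_{W^m_2}\lesssim w_i$. For $Q\in\mathcal Q_\lambda$, the map $T\xi=\lambda^{d/2}\sum_i\xi_iv_{a,i}|_Q\in W^m_2(Q)$ satisfies
\[
\sum_i\|T\ee_i\|^2\lesssim1,\qquad
\|T\ee_i\|\lesssim\min\{\lambda^{d/2}\sqrt{w_i},1\}\lesssim\sqrt{w_i}\,\min\{\lambda^d,D\}^{1/2}.
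\]
Given a finite set of scales $\lambda$, apply Lemma~\ref{lem:sample} to each row of $A$, using these maps for all charts, all the scales and all cubes that meet $\B_4$. Let $K$ be the number of maps. We obtain a matrix $\tilde A$ with $O(n)$ nonzero entries, each $O(\sqrt D)$, such that $e_a=(\tilde A-A)v_a$ satisfies, at each chosen scale,
\begin{equation}\label{morrey}
[e_a]_\lambda\lesssim\sqrt{\frac{\log(2K)}n}+\frac{\log(2K)}n\min\{\lambda^d,D\}^{1/2}.
\end{equation}

\emph{Step 3: the subcritical case.} Use the single scale $\lambda=N$. Then $\log(2K)\lesssim\log n$, and $[e_a]_N\lesssim((\log n)^3/n)^{1/2}$ is small. We have $2m>d$, since $sp>d$ and $\gamma\le0$ imply it. So $W^m_2$ embeds in $W^s_p\cap L_\infty$ on the unit cube, and~\eqref{k2} gives
\begin{equation}\label{mu1}
\mu(e_a)\lesssim N^{1-m}[e_a]_N.
\end{equation}

\emph{Step 4: the remaining case.} Here $\gamma\ge0$ and $p>2$. Put $\Xi=D^\gamma(\log D)^3n^{-1+1/p}$. We may assume that $\Xi$ is below a small constant, since otherwise $g=0$ suffices. If $n\ge D$, take $\tilde A=A$, so that $e_a=0$. If $n<D$, use the scales $\lambda=2^lN$ with $1\le2^l\le D^2$. Then $\log(2K)\lesssim\log D$. As $n\lesssim\min\{N^d,D\}$, the bound~\eqref{morrey} becomes
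\[
[e_a]_\lambda\lesssim n^{-1}(\log D)\min\{\lambda^d,D\}^{1/2}.
\]
In particular, $[e_a]_N\lesssim((\log D)^3/n)^{1/2}\le\Xi^{1/2}$ is small.

Write $u=e_a-\theta_N*e_a=\sum_\lambda u_\lambda$, where $u_\lambda=(\theta_{2\lambda}-\theta_\lambda)*e_a$ and $\lambda=N,2N,4N,\dots$. Let $Q\in\mathcal Q_N$ and $|\alpha|\le s$. At the chosen scales,~\eqref{k3} gives
\[
\|\partial^\alpha u_\lambda\|_{L_\infty}\lesssim\lambda^{|\alpha|-m}[e_a]_\lambda,\qquad
\|\partial^\alpha u_\lambda\|_{L_2(Q)}\lesssim\lambda^{|\alpha|-m}N^{-d/2}[e_a]_N\lesssim\lambda^{|\alpha|-m}\frac{\log D}n.
\]
The second bound comes from summing the squares over the subcubes of $Q$. H\"older's inequality and $\lambda\ge N$ yield
\[
\|\partial^\alpha u_\lambda\|_{L_p(Q)}\lesssim N^{|\alpha|-s}\,\frac{\log D}n\,\lambda^{s-m}\min\{\lambda^d,D\}^{\frac12-\frac1p}.
\]
The product of the last two factors is at most $D^\gamma$, and there are $O(\log D)$ chosen scales. For $\lambda>ND^2$ we use $\|e_a\|_{C^m}\lesssim D$. By~\eqref{k3} and $m-s\ge1$, these scales contribute $O(N^{|\alpha|-s}/D)$ in total. Hence
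\[
\|\partial^\alpha u\|_{L_p(Q)}\lesssim N^{|\alpha|-s}D^\gamma(\log D)^2/n.
\]
Since $N^{d/p}\lesssim n^{1/p}\log D$, rescaling gives $\|u_Q\|_{W^s_p}\lesssim N^{1-s}\Xi$. If $sp>d$, this also bounds $\|u_Q\|_{L_\infty}$. If $2m>d$, then $\|u_Q\|_{L_\infty}\lesssim N^{1-m}[e_a]_N$ by~\eqref{k2}. In both cases,
\begin{equation}\label{mu2}
\mu(e_a)\lesssim N^{1-m}[e_a]_N+N^{1-s}\Xi.
\end{equation}

\emph{Step 5: assembly.} In either case, $[e_a]_N$ and $\mu(e_a)$ are below any prescribed constant. We may therefore assume that $|\tilde AX-Y|\le\delta_1/2$ on $\M$, and apply Lemma~\ref{lem:stable} to a constant multiple of $F_a$ with the perturbation $\delta_1^{-1}P_ae_a$. This gives networks $G_a$ approximating $F_a$. Let $\chi$ be a fixed univariate spline of order $\kappa$ that equals one on $[0,25]$ and vanishes on $[36,\infty)$. Define
\[
g(x)=\sum_a\chi\bigl(|\xi_a(x)|^2\bigr)\,G_a\bigl(P_a\xi_a(x)\bigr),\qquad\xi_a(x)=\delta_1^{-1}\bigl(\tilde Ax-Y(t_a)\bigr).
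\]
By Lemma~\ref{lem:calculus}(a), $g$ has bounded depth and $O(n)$ parameters, each at most $(SD)^C$.

Let $x=X(t)$. If the $a$-th cutoff is nonzero, then $|Y(t)-Y(t_a)|\le7\delta_1$, so $t\in U_a$ by~\eqref{bilip}. If $t\in U_a$ and $G_a(P_a\xi_a(x))\ne0$, then $|\psi_a(t)|\le2$. By~\eqref{graph} we then have $|\xi_a(x)|\le9/2$, so the cutoff equals one. Thus the $a$-th term is supported in $\psi_a^{-1}(\B_2)$, and for $y=\psi_a(t)\in\B_3$ it equals $G_a(y+\delta_1^{-1}P_ae_a(y))$. It follows that
\[
\|f-g\circ X\|_{\W^j_p}\lesssim N^{j-k}+N^{j-1}\max_a\mu(e_a),\qquad0\le j\le s.
\]
Inserting~\eqref{mu1} or~\eqref{mu2}, and using $m\ge k$ and $N^d\asymp S\log S$, proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
The first claim is Lemma~\ref{lem:calculus}(b). Let $\gamma>0$. If $S\le CD^\gamma$, then $g=0$ satisfies (ii). Otherwise apply the first claim with a fixed fraction of $S$ and a fixed $\ell$ such that $r^\ell\ge1/\gamma$.
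\end{proof}

\subsection{Lower Bounds}

In this subsection a network means a choice of parameters in $\F=\F_D(L,S,\infty)$. Its \emph{pattern} at $z\in\R^D$ records which preactivations are positive. Replacing $\sigma(t)$ by $t^r$ at those neurons, and by zero at the others, gives a polynomial $g^z$. It agrees with $g$ wherever the pattern is the same as at $z$. We call $z$ \emph{regular} if the pattern is constant near $z$. A \emph{test} is the sign of a fixed affine combination of the numbers $\partial^\alpha g^z(z)$, where $|\alpha|\le s$ and $z$ runs over at most $s$ fixed points.

\begin{lemma}\label{lem:count}
Any $K$ tests have at most $(SDK)^{CS}$ joint outcomes as $g$ ranges over $\F$.
\end{lemma}

\begin{proof}
Since the width is at most $S$, there are at most $(SD)^{CS}$ choices for the depth and the positions of the $S$ parameters. Fix one. Once the patterns of the earlier layers are fixed at all the points involved, the preactivations of the next layer are at most $sKS$ polynomials of bounded degree in the parameters. By (F6) they have at most $(CKS)^S$ sign vectors. After all layers are treated, the tests themselves are signs of polynomials of bounded degree. Multiplying these at most $L+1$ bounds proves the claim.
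\end{proof}

\begin{lemma}\label{lem:generic}
Outside a semialgebraic null set of tuples $(z_0,\dots,z_S)\in(\R^D)^{S+1}$, every $g\in\F$ is regular at some $z_i$.
\end{lemma}

\begin{proof}
Fix the positions of the parameters $\vartheta\in\R^S$, and let $Z_\vartheta$ be the set of irregular points. This is a semialgebraic family. Each $Z_\vartheta$ is a finite union of boundaries of semialgebraic sets, so its dimension is at most $D-1$. By (F7), the set $\bigcup_\vartheta Z_\vartheta^{S+1}$ has dimension at most $S+(S+1)(D-1)<(S+1)D$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\omega_1,\dots,\omega_K$ be independent random variables with finitely many values, and let $(\Theta,d\tau)$ be a probability space. Let $W_\nu(g,\tau,o)\in[0,1]$ be measurable in $\tau$, where $o$ is a value of $\omega_\nu$. Suppose that for each $\tau$ the array $(W_\nu(g,\tau,o))_{\nu,o}$ takes at most $e^V$ values as $g$ varies. Then there is one outcome $\omega$ such that, for all $g$,
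\[
\int_\Theta\sum_\nu W_\nu(g,\tau,\omega_\nu)\,d\tau\ge\frac12\int_\Theta\sum_\nu\E W_\nu(g,\tau,\cdot)\,d\tau-V.
\]
\end{lemma}

\begin{proof}
Put $Z(g,\tau,\omega)=\sum_\nu(\frac12\E W_\nu-W_\nu)$. Since $e^{-w}\le1-w/2$ on $[0,1]$, independence gives $\E e^Z\le1$ for fixed $g$ and $\tau$. Hence $\E\max_ge^Z\le e^V$, and $\E\max_gZ\le V$ by Jensen's inequality. If each outcome had a network $g_\omega$ with $\int Z(g_\omega,\tau,\omega)\,d\tau>V$, averaging over $\omega$ would contradict this.
\end{proof}

From now on we work in a fixed chart of $\M$ whose range contains $[0,1]^d$.

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
Take $\phi\in C_c^\infty((0,1)^d)$ with $\partial_1^s\phi=1$ on $\Theta=[1/3,2/3]^d$. Let $K=N^d$, and for independent uniform signs $\omega_\nu$ put
\[
f_\omega(y)=cN^{-k}\sum_{\nu\in\{0,\dots,N-1\}^d}\omega_\nu\phi(Ny-\nu).
\]
For small $c$ we have $\|f_\omega\|_{\W^k_\infty}\le1$. With $y=(\nu+\tau)/N$ and $z=X(y)$, let $W_\nu(g,\tau,o)$ be the indicator of $o\,\partial_1^s(g^z\circ X)(y)\le0$. Then $\E W_\nu\ge1/2$. By Lemma~\ref{lem:count} we can take $V=CS\log(SDK)$, which is at most $K/8$ for a suitable $K\asymp S\log(SD)$. Lemma~\ref{lem:select} gives $\omega$ such that, for every $g$, the points $y$ with $W_\nu=1$ have measure at least $3^{-d}/8$.

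Suppose that $g\circ X\in\W^s_1$. The weak derivatives of two Sobolev functions agree almost everywhere on the set where the functions agree. As there are finitely many patterns, $\partial_1^s(g\circ X)(y)=\partial_1^s(g^z\circ X)(y)$ for almost every $y$. So $|\partial_1^s(f_\omega-g\circ X)|\ge cN^{s-k}$ on a set of measure at least $3^{-d}/8$, which is the first claim. For the second, pad $X^0$ with zeros. On its image each network acts as a member of $\F_{D_0}(L,S,\infty)$, and the first claim applies with $D_0$ in place of $D$.
\end{proof}

We turn to Theorem~\ref{thm:ambient}. A network that relies on $n$ coordinates can memorize about $S/n$ spikes in each of them. The hard embedding must work for all $n$ at once, so its spikes have random widths as well as random positions.

\begin{proof}[Proof of Theorem~\ref{thm:ambient}]
If $S\ge D^{2/3}$, or if $D$ is bounded, then $D^\gamma\lesssim S^{\gamma+1/4}$. This gives $D^\gamma S^{-1+1/p}\lesssim S^{-1/4-(m-s)/d}$, and Theorem~\ref{thm:intrinsic} suffices. So let $D$ be large and $S<D^{2/3}$. Put
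\[
P=C_1S(\log D)^2\le D,\qquad\varepsilon=\frac{c_1D^\gamma}{S(\log D)^2},
\]
where $C_1$ is large and $c_1$ is small in terms of $C_1$. Let $I\lesssim\log D$ be the least integer with $2^{Id}\ge P$. Fix a smooth $f$ that equals $y_1$ on $[0,1]^d$. Since $\F$ is closed under scalar multiples, it suffices to find $X\in\X_m(\Lambda,D)$ with
\begin{equation}\label{goal}
\|f-g\circ X\|_{\W^s_p}\gtrsim\min\{1,S^{1/p}\varepsilon\}\qquad\text{for all }g\in\F.
\end{equation}

\emph{Step 1: cells, sites and probes.} Divide $[0,1]^d$ into $K\in[D,2^dD]$ cells of side $b=1/\lceil D^{1/d}\rceil$. Put $h_j=2^{-j}b/7$ for $0\le j\le I$. In coordinates measured from the lower corner of a cell, its \emph{sites} are
\[
(2h_0,\dots,2h_0)+h_I\nu,\qquad\nu\in\{0,\dots,2^{I+1}-1\}^d.
\]
A \emph{class of level $j$} is a residue class of $\nu$ modulo $2^{I+1-j}$. It consists of $2^{jd}$ sites with spacing $2h_j$. For a site $y$ and $\tau\in\Theta=[0,1]^{d-1}$, write $y^j=y+h_j(0,\tau)$. The \emph{probes} are the points $y^j+(l/s)h_j\ee_1$ with $0\le j\le I$ and $0\le l<s$. They lie in the part $[2h_0,5h_0]^d$ of the cell.

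Let $X^1$ consist of $D'=\lfloor D/D_0\rfloor$ copies of $X^0/\sqrt{D'}$, padded with zeros. Then $X^1\in\X_m(\Lambda_0/2,D)$, and the entries of $\partial_1X^1$ are $O(D^{-1/2})$. In each cell, add to $X^1$ a constant vector times a smooth cutoff that is supported in the cell and equals one on $[h_0,6h_0]^d$. Call the result $X^2$. At the probes, $\partial_1X^2=\partial_1X^1$.

Call a cell \emph{regular} for $(g,\tau)$ if $X^2$ maps all its probes to regular points of $g$. Fix $\tau$. For almost every choice of the added vectors, no $S+1$ probes from distinct cells are mapped into the null set of Lemma~\ref{lem:generic}. By Fubini's theorem, we can choose the vectors arbitrarily small and such that
\begin{equation}\label{regular}
\text{for almost every $\tau$, every $g$ has at most $S$ irregular cells.}
\end{equation}

\emph{Step 2: random spikes.} Fix $\phi\in C_c^\infty\bigl((-\frac1s,\frac1s)\times(-\frac12,\frac32)^{d-1}\bigr)$ with $\phi(y)=y_1$ near $\{0\}\times[0,1]^{d-1}$. Treat the cells independently. With probability $1/2$ a cell is left empty. Otherwise choose a level $j$ uniformly, and then a class of level $j$ uniformly. At each site $y$ of the class, choose independently and uniformly one of the $2D$ \emph{options} $(i,\pm)$, and add to $X^2$ the spike
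\[
\pm\,\delta h_j^m\,\phi\bigl((\cdot-y)/h_j\bigr)\,\ee_i.
\]
Call the result $X$. The spikes have disjoint supports inside their cells, so $\|X-X^2\|_{C^m}\lesssim\delta$. For a small constant $\delta$, every outcome belongs to $\X_m(\Lambda_0,D)$.

\emph{Step 3: tests.} For a point $y$ in the part $[2h_0,5h_0]^d$ of a cell, put $z=X^2(y)$ and
\[
a(y)=\nabla g^z(z),\qquad q(y)=a(y)\cdot\partial_1X^1(y)-1,\qquad
\Delta_jq(y)=\sum_{l=0}^{s-1}(-1)^l\binom{s-1}l\,q\Bigl(y+\frac lsh_j\ee_1\Bigr).
\]
Call $y$ \emph{flat} if $q(y)\le-1/2$. Say that the option $(i,\pm)$ \emph{fails} at $(y,j)$ if
\begin{equation}\label{fail}
\bigl|\Delta_jq(y)\pm\delta h_j^{m-1}a_i(y)\bigr|\ge\varepsilon h_j^{s-1-d/p}.
\end{equation}
Call $y$ \emph{$j$-sensitive} if at least $P2^{-jd}$ options fail at $(y,j)$. These notions depend on $g$ but not on the random spikes.

We claim that a point that is not flat is $j$-sensitive for some $j$. At such a point, $\sum_i|a_i(y)|\gtrsim\sqrt D$. At most $S$ entries of $a(y)$ are nonzero, because $W_0$ has at most $S$ nonzero columns. Comparing their decreasing rearrangement with the harmonic series, we find $1\le n\le S$ such that $n$ entries satisfy $|a_i(y)|\gtrsim\sqrt D/(n\log D)$. Let $j\le I$ be least with $n\ge P2^{-jd}$. Then $h_j^d\gtrsim n/(DP)$. Since $m-s+d/p=d(\frac12-\gamma)$, these $n$ entries satisfy
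\[
\delta h_j^{m-s+d/p}|a_i(y)|\gtrsim\frac{D^\gamma(n/P)^{1/2-\gamma}}{n\log D}\ge\frac{D^\gamma}{\sqrt{SP}\,\log D}.
\]
For small $c_1$, the left side is thus at least $\varepsilon$. Then~\eqref{fail} holds for at least one sign for each of these $i$, which proves the claim.

\emph{Step 4: one embedding for all networks.} Put $w=P/(D(I+1))\le1$. For a given cell, let $\alpha_*(\tau)$ be the fraction of its sites $y$ for which $y^I$ is flat. Let $\alpha_j(\tau)$ be the fraction for which $y^j$ is $j$-sensitive. Define the score $W$ of the cell as follows. If the cell is empty, $W=w\alpha_*(\tau)$. If it has level $j$, then $W=1$ when the option chosen at some site $y$ of its class fails at $(y^j,j)$, and $W=0$ otherwise.

Suppose that the chosen class has level $j$ and contains $n'\le2^{jd}$ sites for which $y^j$ is $j$-sensitive. Since $P\le D$, the conditional probability of $W=1$ is at least
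\[
1-\exp\Bigl(-\frac{n'P2^{-jd}}{2D}\Bigr)\ge\frac{n'P2^{-jd}}{4D}.
\]
The mean of $n'$ over the classes is $2^{jd}\alpha_j$. Hence $\E W\ge\frac w8(\alpha_*+\sum_j\alpha_j)$.

Now let $y$ be a uniform site of the cell, and let $\tau$ be uniform. The coordinates of $y^j$ are independent, and the law of the first does not depend on $j$. Since $h_j\le h_0$ is a multiple of $h_I$, each other coordinate has density $1/(2h_0)$ on $[3h_0,4h_0]$. The laws of $y^0,\dots,y^I$ therefore all dominate $2^{1-d}$ times one common probability measure. The claim in Step 3 gives
\[
\int_\Theta\Bigl(\alpha_*+\sum_j\alpha_j\Bigr)d\tau\ge2^{1-d},\qquad\text{so}\qquad\int_\Theta\E W\,d\tau\ge2^{-d-2}w.
\]

For fixed $\tau$, the scores of all cells under all outcomes are determined by $D^C$ tests. By Lemma~\ref{lem:count}, Lemma~\ref{lem:select} applies with $V=CS\log D$, where $C$ does not depend on $C_1$. On the other hand, $wK\ge P/(I+1)\gtrsim C_1S\log D$. Take $C_1$ large, and discard the irregular cells by~\eqref{regular}. We obtain one outcome $X$ such that, for every $g$,
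\[
\int_\Theta\sum_{\text{regular cells}}W\,d\tau\ge2^{-d-3}wK-V-S\ge2^{-d-4}wK\ge2S.
\]
Either the nonempty cells or the empty cells carry half of this sum. Thus one of the following holds, on average over $\tau$:
\begin{enumerate}[(a)]
\item at least $S$ regular cells contain a chosen option that fails;
\item the sum of $\alpha_*(\tau)$ over the regular empty cells is at least $2^{-d-5}K$.
\end{enumerate}

\emph{Step 5: from tests to the norm.} Let $v=g\circ X-f$, and assume that $v\in\W^s_p$. For almost every $\tau$, its restrictions to the segments $\Sigma_{y,j}=[y^j,y^j+h_j\ee_1]$ belong to $W^s_p$.

Consider a regular cell of level $j$ and a site $y$ of its class. The spike at $y$ vanishes at $y^j$, where its derivative in the direction $\ee_1$ is $\pm\delta h_j^{m-1}\ee_i$. All spikes vanish near $y^j+(l/s)h_j\ee_1$ for $1\le l<s$. By regularity, $v$ is smooth near these $s$ points, and the left side of~\eqref{fail} at $(y^j,j)$ equals $|\Delta_j\partial_1v(y^j)|$. Moreover,
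\[
|\Delta_j\partial_1v(y^j)|\lesssim h_j^{s-1-1/p}\|\partial_1^sv\|_{L_p(\Sigma_{y,j})}.
\]
For $s\ge2$ this follows from the integral formula for a finite difference and H\"older's inequality. For $s=1$ and $p=\infty$ it follows from the continuity of $\partial_1v$ at $y^j$. A failing option therefore forces
\[
\|\partial_1^sv\|_{L_p(\Sigma_{y,j})}\gtrsim\varepsilon h_j^{-(d-1)/p}.
\]
As $\tau$ varies, $\Sigma_{y,j}$ sweeps out the box $y+[0,h_j]^d$ with Jacobian $h_j^{d-1}$. The boxes of the chosen sites are disjoint. In case (a), integrating the $p$-th powers gives $\|v\|_{\W^s_p}\gtrsim S^{1/p}\varepsilon$. For $p=\infty$ the same conclusion is immediate.

In a regular empty cell, a flat point $y^I$ has $|\partial_1v(y^I)|\ge1/2$. In case (b) with $p=\infty$, this gives $\|v\|_{\W^s_\infty}\gtrsim1$. If $p<\infty$, then $s\ge2$, and the one-dimensional Sobolev inequality gives $\|v\|^p_{W^2_p(\Sigma_{y,I})}\gtrsim h_I$. The boxes $y+[0,h_I]^d$ have disjoint interiors, so (b) yields
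\[
\|v\|^p_{\W^s_p}\gtrsim K\,2^{(I+1)d}h_I^d=(2/7)^d.
\]
This proves~\eqref{goal}.
\end{proof}

\appendix
\section*{Appendix}

\section{Notations}

We write $|\cdot|$ for the Euclidean norm, $\ee_i$ for the standard basis vectors, and $\B_\rho\subset\R^d$ for the closed ball of radius $\rho$ about the origin. The family $\mathcal Q_\lambda$ consists of the cubes $(\nu+[0,1]^d)/\lambda$ with $\nu\in\mathbb Z^d$, and $3Q$ is the concentric cube with three times the side of $Q$. Euclidean Sobolev spaces are written $W^j_p$, with top-order seminorm $|\cdot|_{W^j_p}$. Logarithms are natural.

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

\subsection{Quoted Results}

In (F1)--(F4), $\Omega$ is a fixed cube with integer vertices and $1\le p\le\infty$.
\begin{enumerate}[(F1)]
\item (Gagliardo--Nirenberg~\cite{nirenberg}.) On $\Omega$, for $0\le i\le j$ and $j\ge1$,
\[
\|h\|_{W^i_p}\lesssim\|h\|_{L_p}^{1-i/j}\|h\|_{W^j_p}^{i/j},\qquad
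|h|_{W^i_{pj/i}}\lesssim\|h\|_{L_\infty}^{1-i/j}\|h\|_{W^j_p}^{i/j}.
\]
\item (Bramble--Hilbert~\cite{bs}.) For $h\in W^j_p(\Omega)$ there is a polynomial $P$ of degree less than $j$ with $\|h-P\|_{W^j_p}\lesssim|h|_{W^j_p}$.
\item (Spline quasi-interpolation~\cite{schumaker}.) Let $\kappa\ge k+2$, let $T\ge1$ be an integer and let $\|h\|_{W^k_p(\Omega)}\le1$. There is a tensor-product spline $\varphi$ of order $\kappa$ with knots in $T^{-1}\mathbb Z$ such that $\|h-\varphi\|_{W^j_p(\Omega)}\lesssim T^{j-k}$ for $0\le j\le k$. It uses only B-splines whose supports meet $\Omega$, with coefficients $O(T^{d/p})$.
\item (Metric entropy~\cite{birman}.) The unit ball of $W^k_p(\Omega)$ is covered by $\exp(C\epsilon^{-d/k})$ balls of radius $\epsilon\le1$ in $L_p(\Omega)$.
\item (Bernstein's inequality~\cite{pinelis}.) If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le b$ and $\sum\E\|\xi_i\|^2\le v$, then $\|\sum\xi_i\|\le C(\sqrt{vx}+bx)$ with probability at least $1-2e^{-x}$.
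\item (Warren's bound; see~\cite{gj}.) Any $K$ real polynomials of degree at most $\Delta\ge1$ in $S$ variables have at most $(8e\Delta K)^S$ sign vectors in $\{-1,0,1\}^K$.
\item (Semialgebraic sets~\cite{bcr}.) Sets defined by first-order formulas in polynomial inequalities are semialgebraic. The boundary of such a set in $\R^D$ has dimension less than $D$. Projections do not increase dimension. A semialgebraic family over $\R^S$ with fibers of dimension at most $q$ has total dimension at most $S+q$.
\end{enumerate}

\subsection{Network Calculus}

\begin{lemma}\label{lem:calculus}
\begin{enumerate}[(a)]
\item Constants, the identity, the product of two numbers and B-splines of a fixed order $\kappa\ge r+1$ are computed exactly by networks of bounded size. For networks of bounded depth, a linear combination, a parallel connection, or a composition of two of them has bounded depth and size at most a constant times the sum of the sizes. Its parameters are polynomially bounded in the original parameters and coefficients.
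\item If $g\in\F_D(L,S,(SD)^{C_0})$ and $S^{r^\ell}\ge D$, then $g$ is realized in $\F_D(C+\ell,C(S+\ell),1)$, with $C=C(L,C_0,r)$.
\item Every $g\in\F_D(L,S,1)$ is $S^{4r^L}$-Lipschitz on $[-1,1]^D$ for the maximum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $t^r=\sigma(t)+(-1)^r\sigma(-t)$. For $r+1$ distinct shifts $b\in[-1,1]$, the functions $(t+b)^r$ span the polynomials of degree at most $r$; compare~\cite[Lemma 1]{zs}. One hidden layer therefore computes $1$, $t$, $t^2$ and, by polarization, products. Repeating neurons brings the parameters of these four networks into $[-1,1]$. A B-spline is a combination of translates of $t^{\kappa-1-r}\sigma(t)$. Identity layers equalize depths. Inserting one between two composed networks copies each adjacent weight a bounded number of times.

(b) Let $B=(SD)^{C_0}$, $\lambda_0=1$ and $\lambda_i=(\lambda_{i-1}/B)^r$. Divide all matrices by $B$, and multiply $\mathbf v_i$ by $\lambda_{i-1}/B$. All parameters now lie in $[-1,1]$. By homogeneity, layer $i$ is multiplied by $\lambda_i$, so the output is $g/B^E$ with $E\le r^{L+1}$. We have $B^E\le S^{r^{\ell+C}}$. In parallel, let $S$ neurons output $\sigma(1)=1$, and pass their sum through a chain of $\ell+C$ single neurons. This computes $S^{r^{\ell+C}}$, and hence $B^E$ after one weight in $(0,1]$. Equalize the depths and multiply the two outputs as in (a).

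(c) By induction, the preactivations of layer $i$ are at most $S^{(r^i-1)/(r-1)}$ in modulus. On that range $\sigma$ is $rS^{r^i-1}$-Lipschitz, and each matrix has operator norm at most $S$. The product of these constants is at most $r^LS^{1+2r^L}\le S^{4r^L}$.
\end{proof}

\end{document}
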